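# Small-Noise Optimality of Non-linear Ensemble Adjustment for Homogeneous Random Dynamics, and a Barrier for Kalman Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ensemble filters over unbounded time in fully observed state space models with Gaussian model and observation noise of size $\sigma$. The dynamics are known i.i.d. random maps with stationary increments and two bounded derivatives. They may be chaotic and strongly coupled.

With an infinite ensemble, the first order non-linear ensemble adjustment filter of Lei and Bickel is shown to be exactly calibrated in these models. Its mean squared error is asymptotically that of the Bayes filter as $\sigma\to0$, uniformly in time. For finite range dynamics and large disjoint local windows, the bound is also uniform in the dimension. A clipped, unlocalized version comes arbitrarily close with a finite ensemble. In contrast, suppose the maps are bounded perturbations of a matrix $A$, and $\log|\det A|$ exceeds twice the information rate of the linearized problem. Then the extended Kalman filter and the ensemble Kalman filters of every size remain suboptimal. This threshold is sharp for the infinite ensemble Kalman filter with increasing scalar maps, and the ratio of the errors can be arbitrarily large.

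## 1 Introduction

Consider a hidden sequence $X_t$ and observations $Y_t$ in $\mathbb R^p$ generated by

$$X_t=f_t(X_{t-1})+\sigma\sqrt q\,\xi_t,\qquad Y_t=X_t+\sigma\epsilon_t. \tag{1}$$

Here $\xi_t,\epsilon_t$ are independent standard Gaussian vectors, $q>0$ is fixed and $0<\sigma\le1$. The point $X_0$ and the maps $f_t$ are known. The best estimate of the current state is the Bayes mean $\mu_t^*=E(X_t\mid Y_1^t,f_1^t)$. We score an estimate $\hat\mu_t$ by

$$\mathrm{MSE}_t(\hat\mu)=(p\sigma^2)^{-1}E|\hat\mu_t-X_t|^2,$$

so that the raw observation scores 1. A filter is *asymptotically optimal* if $\sup_t[\mathrm{MSE}_t(\hat\mu)-\mathrm{MSE}_t(\mu^*)]\to0$ as $\sigma\to0$.

Lei and Bickel [14] read the update of the ensemble Kalman filter (EnKF, [10]) as a linear regression of the state on simulated observations. Replacing the regression line by the conditional mean gave their Non-Linear Ensemble Adjustment Filter (NLEAF). Related adjustments appear in [4, 11, 20]. Their theory covers one update. In their simulations the NLEAF kept improving as the ensemble grew, and its Kalman competitor did not. This raises two questions. Does the NLEAF remain nearly optimal when it is cycled forever, in high dimension? And is the non-linear regression needed at all when the noise is small, so that the problem is almost linear and Gaussian?

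To our knowledge, existing results answer neither question. The EnKF is close to the Bayes filter in near-Gaussian and near-linear models [7, 6], and transport filters converge to their mean field limits [13], but the constants depend on the time horizon. Long-time results for non-linear dynamics give errors of the order of the noise, without the optimal constant [9, 19]. Long-time comparisons with the exact filter are available for linear dynamics [8, 12], and for the block particle filter under weak interactions [18]. Picard [16] studied the small-noise efficiency of the extended Kalman filter (EKF) under detectability conditions.

We answer both questions when the dynamics are statistically homogeneous in the state variable. The main observation is that the true error then follows the same recursion as the deviation of an NLEAF particle, in an environment that is independent of the noise. For the infinite ensemble, bounds on the spread are therefore bounds on the error, and this yields optimality with no restriction on the strength of the coupling. The same observation shows that a Kalman gain must also stabilize the dynamics far from the true state. The optimal gain need not do so, and then no ensemble size makes the EnKF optimal.

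Section 2 describes the filters. Section 3 states the results, and Section 4 works out a coupled chaotic example. The proofs are in Appendix A.

## 2 Background of ensemble filtering

### 2.1 The EnKF and the NLEAF

All $n$ particles start at $\hat\mu_0=X_0$. Both filters repeat the following steps.

**One cycle of a regression-based ensemble filter**

1. Forecast: $x_f^{(i)}=f_t(x_u^{(i)})+\sigma\sqrt q\,\xi^{(i)}$.
2. Simulate observations: $y^{(i)}=x_f^{(i)}+\sigma\epsilon^{(i)}$.
3. Build a regression function $\hat m$ from the forecast ensemble.
4. Update: $\hat\mu_t=\hat m(Y_t)$ and $x_u^{(i)}=\hat\mu_t+x_f^{(i)}-\hat m(y^{(i)})$.

Let $\hat\mu_f,\hat\Sigma_f$ be the mean and covariance of the empirical forecast distribution. The EnKF takes

$$\hat m(y)=\hat\mu_f+K(y-\hat\mu_f),\qquad K=\hat\Sigma_f(\hat\Sigma_f+\sigma^2I)^{-1}.$$

Its square-root variant sets $x_u^{(i)}=\hat\mu_t+(I-K)^{1/2}(x_f^{(i)}-\hat\mu_f)$ in step 4. The first order NLEAF takes

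$$\hat m(y)=\frac{\sum_i x_f^{(i)}\exp(-|y-x_f^{(i)}|^2/2\sigma^2)}{\sum_i\exp(-|y-x_f^{(i)}|^2/2\sigma^2)}. \tag{2}$$

By $n=\infty$ we mean the same recursions with the empirical distribution replaced by the law of a particle. In that case $\rho_t$ denotes the law of $x_u-\hat\mu_t$.

### 2.2 Localization

Cover $\{1,\dots,p\}$ by windows $W$. The localized NLEAF regresses $x_f(W)$ on $y(W)$ in each window. Coordinate $j$ of $\hat m$ is a fixed convex combination of the predictions from the windows containing $j$. The EnKF is localized in the same way. A single window gives the unlocalized filter.

### 2.3 Filters of Kalman type

For any filter, let $U$ denote all the random numbers it draws, and define its *centered maps*

$$F_t(r)=f_t(\hat\mu_{t-1}+r)-f_t(\hat\mu_{t-1}).$$

We call $\mathcal E=\sigma(U,F_1,F_2,\dots)$ the *environment*. A filter is of *Kalman type* if

$$\hat\mu_{f,t}=f_t(\hat\mu_{t-1})+b_t,\qquad \hat\mu_t=\hat\mu_{f,t}+K_t(Y_t-\hat\mu_{f,t}), \tag{3}$$

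where the vector $b_t$ and the matrix $K_t$ are functions of $U,F_1,\dots,F_t$.

By the *standard Kalman filters* we mean the EKF and both versions of the EnKF, the latter with any $2\le n\le\infty$ and any disjoint windows. They are of Kalman type. The EKF gain depends only on the matrices $DF_s(0)$, and in the EnKF the deviations $x_u^{(i)}-\hat\mu_t$ do not involve $Y_t$.

## 3 Long-time behavior of the filters

### 3.1 Homogeneous dynamics and exact calibration

We use the following conditions.

(A0) The $f_t$ are i.i.d. random $C^2$ maps, independent of the noise. The law of $f_t(x+\cdot)-f_t(x)$ does not depend on $x$.

(A1) $\|Df_t\|\le L$. Coordinate $j$ of $f_t$ depends only on a fixed set $V_j$ of at most $\Delta$ coordinates, and its Hessian has norm at most $L$.

Condition A0 holds for the flow of a spatially homogeneous random velocity field that is renewed at each cycle. It also holds for $f_t(x)=f(x+\theta_t)$ when $Df$ is periodic and the known forcing $\theta_t$ is uniform on a period cell. In A1 the constant $L$ is arbitrary, and in a fixed dimension one may take $\Delta=p$.

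**Theorem 1.** *Assume (A0–A1), and run the NLEAF with $n=\infty$ and any windows, possibly overlapping. For every $\sigma$ and $t$, the conditional law of $X_t-\hat\mu_t$ given $\mathcal E$ is exactly $\rho_t$. Under $\rho_t$ each coordinate has mean zero, $L^2$ norm at most $\sigma$, and $L^4$ norm at most $3\sigma$.*

This filter therefore cannot diverge, and its spread equals its error. The conditioning is on the environment, so the theorem does not say that the ensemble is the posterior. Centering a homogeneous flow at a moving point is a familiar device for stochastic flows [3], and autonomous error equations are the basis of invariant filtering [2]. What matters here is that the NLEAF update preserves this structure.

### 3.2 Optimality of the NLEAF

Put $\kappa=q/(1+q)$ and

$$\Phi(S)=I-(I+S)^{-1},\qquad \Psi_J(P)=\Phi(JPJ^T+qI).$$

Let $J_t$ be i.i.d. copies of $Df_1(0)$. In units of $\sigma^2$, the Kalman covariance of the linearized problem is

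$$P_0=0,\qquad P_t=\Psi_{J_t}(P_{t-1}). \tag{4}$$

Write $\tau_t=p^{-1}E\operatorname{tr}P_t$.

For disjoint windows, let $\partial W$ consist of those $j\in W$ such that $V_j\not\subset W$, or $j\in V_k$ for some $k\notin W$. Let $\beta=p^{-1}\sum_W|\partial W|$ be the fraction of boundary coordinates.

**Theorem 2.** *Assume (A0–A1), and run the NLEAF with $n=\infty$ on disjoint windows of size at most $w$. For every integer $N\ge1$ there is $C=C(N,w,\Delta,L,q)$ such that, for all $p$, $t$ and $\sigma\le1$,*

$$\tau_t-\delta\le\mathrm{MSE}_t(\mu^*)\le\mathrm{MSE}_t(\hat\mu)\le\tau_t+\delta,\qquad \delta=2N\beta+\kappa^{-1}(1-\kappa)^N+C\sqrt\sigma .$$

*In particular, the unlocalized filter ($\beta=0$) is asymptotically optimal.*

For finite range dynamics on a lattice, $\delta$ is made small by choosing first $N$, then the window size, then $\sigma$. None of these choices depends on $p$ or $t$.

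With finitely many particles the estimate (2) cannot leave their convex hull, so we add a safeguard. The *clipped* NLEAF replaces $\hat m(y)$ by the nearest point of the ball with center $y$ and radius $c\sigma$.

**Theorem 3.** *Assume (A0–A1). For every $\eta>0$ there are $c,n_0,\sigma_0$, depending only on $(\eta,p,L,q)$, such that the clipped unlocalized NLEAF satisfies*

$$\sup_t\,[\mathrm{MSE}_t(\hat\mu)-\mathrm{MSE}_t(\mu^*)]\le\eta\qquad\text{for all } n\ge n_0,\ \sigma\le\sigma_0.$$

### 3.3 A barrier for Kalman updates

As in [6], we now take the dynamics to be a bounded perturbation of a linear map. The perturbation need not be small.

(A2) $|f_t(x)-Ax|\le B$ for all $x$, where $A$ is a fixed invertible matrix.

**Theorem 4.** *Assume (A0–A2) and fix $\sigma$. Suppose a filter of Kalman type has $T^{-1}\sum_{t\le T}\mathrm{MSE}_t(\hat\mu)$ bounded along a sequence $T\to\infty$. Put $G_t=A(I-K_t)$. Along that sequence $E\log^+\|G_T\cdots G_1\|=o(T)$, and consequently*

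$$\liminf\ \frac1T\sum_{t\le T}E\big[-\log|\det(I-K_t)|\big]\ \ge\ \log|\det A|. \tag{5}$$

The gain of the linearized problem is $P_t$. Define its information rate by

$$h=\lim_{t\to\infty}E\big[-\tfrac12\log\det(I-P_t)\big].$$

The limit exists by Lemma 9 below. If $\log|\det A|>2h$, then (5) rules out the optimal gain. To turn this into a loss of accuracy we need one more condition.

(A3) $E\|(I-K_t)^{-1}\|_F^2\le p\Gamma^2$ for all $t$, where $\|\cdot\|_F$ is the Frobenius norm.

This says that the forecast covariance used by the filter is of order $\sigma^2$. All standard Kalman filters satisfy it with one constant $\Gamma(p,L,q)$, by Lemma 10.

**Corollary 5.** *Assume (A0–A2) and $\log|\det A|>2h$. Every filter of Kalman type satisfying (A3) has*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big[\mathrm{MSE}_t(\hat\mu)-\mathrm{MSE}_t(\mu^*)\big]\ \ge\ \Big(\frac{\log|\det A|-2h}{p\,\Gamma}\Big)^2-o(1)$$

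*as $\sigma\to0$, uniformly over such filters. In particular no standard Kalman filter is asymptotically optimal, even if $n$ is chosen as a function of $\sigma$.*

The reason is that Gaussian noise occasionally produces an error much larger than $B$, which then evolves under $A(I-K_t)$. A gain that ignores the innovations has to guard against this all the time. The NLEAF has no such constraint, because a distant particle generates a distant $y^{(i)}$ and the conditional mean removes its displacement. There is no conflict with [6, 7], where the horizon is fixed.

The threshold $2h$ cannot be improved in general.

**Theorem 6.** *Assume (A0–A2), $p=1$ and $f_t'\ge0$. The EnKF with simulated observations and $n=\infty$ is asymptotically optimal if $\log A<2h$. It is not if $\log A>2h$.*

Table 1: Asymptotic optimality in the setting of Theorem 6.

| | $\log A<2h$ | $\log A>2h$ |
|---|---|---|
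| EnKF, $n=\infty$ | ✓ | ✗ |
| EKF, and EnKF with $n<\infty$ | not studied here | ✗ |
| NLEAF, $n=\infty$ | ✓ | ✓ |

## 4 An example

Place an even number $p$ of sites on a ring. Let $O$ be the orthogonal matrix that rotates each pair $(2i-1,2i)$ by $45^\circ$ and then each pair $(2i,2i+1)$ by $45^\circ$. For $0<\alpha<1$ put

$$f(x)=2x+2\arctan\frac{\alpha\sin x}{1-\alpha\cos x},\qquad f'(x)=\frac{2-2\alpha\cos x}{1-2\alpha\cos x+\alpha^2}.$$

Let $f_t(x)=Of(x+\theta_t)$, where $f$ acts on each coordinate and the coordinates of $\theta_t$ are i.i.d. uniform on $[0,2\pi)$. Conditions A0–A2 hold with $A=2O$, $\Delta=4$ and $L$ independent of $p$. Arcs of length $w$ give $\beta\le4/w$.

We have $a\le f'\le2/(1-\alpha)$ with $a=2/(1+\alpha)>1$, so the system is uniformly expanding. The mean of $\log(u-v\cos x)$ over a period is $\log[(u+\sqrt{u^2-v^2})/2]$. Hence

$$E\log|\det J_t|=p\lambda,\qquad \lambda=\log\big(1+\sqrt{1-\alpha^2}\big).$$

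By Lemma 9 we may compute $h$ by starting (4) at $I$. Then $P_t\ge(1-a^{-2})I$ for all $t$, by induction. So $S_t=J_tP_{t-1}J_t^T+qI$ lies between $J_tP_{t-1}J_t^T$ and $1+q/(a^2-1)$ times that matrix. Since $-\log\det(I-P_t)=\log\det S_t-\log\det P_t$, averaging over $t$ gives

$$2\lambda\le\frac{2h}{p}\le2\lambda+\frac q{a^2-1}. \tag{6}$$

Corollary 5 therefore applies for small $q$ once $\alpha>(2\sqrt2-2)^{1/2}\approx0.91$. As $\alpha\to1$ the ratio of the errors is unbounded, uniformly in the dimension.

**Corollary 7.** *In this model take $q=(a^2-1)\lambda$. There are $w$ and $\sigma_0$, depending only on $\alpha$, with the following property. For all $\sigma\le\sigma_0$ and all even multiples $p$ of $w$, the NLEAF with $n=\infty$ on arcs of length $w$ has*

$$\sup_t\mathrm{MSE}_t\le4\sqrt{1-\alpha^2},$$

*while every standard Kalman filter has*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{MSE}_t\ \ge\ \Big(\frac{\log2}{5+2\log(1/(1-\alpha))}\Big)^2 .$$

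## 5 Conclusion

For fully observed homogeneous dynamics, the non-linear regression in the NLEAF matters even when the noise is arbitrarily small. With an infinite ensemble it gives exact calibration and near-Bayes accuracy for all time, and it can be localized with an error that does not grow with the dimension. Above an explicit threshold, the standard Kalman filters do not reach this accuracy at any ensemble size.

Several cases are not covered. Autonomous systems such as the Lorenz models do not satisfy A0. We have not proved optimality with partial observations, with overlapping windows, or for a filter that is both finite and localized. The barrier does not apply to gains that react to the innovations, as under clipping or adaptive inflation, and Corollary 5 excludes restarts, which violate A3. Finally, the exact threshold for $p>1$ is open.

## A Proofs

Inequalities between symmetric matrices are in the positive semidefinite order. Constants $C$ may change from line to line. We use Anderson's inequality [1] in the following form: if $G$ is a centered Gaussian vector and $v$ is fixed, then $|G+v|$ is stochastically larger than $|G|$.

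### A.1 Three lemmas

**Lemma 8.** *Assume (A0). Let $\mathcal G_t$ be generated by $U$, all the noise variables, and $f_1,\dots,f_t$. If $x_t$ is $\mathcal G_t$-measurable for each $t$, then the maps $f_t(x_{t-1}+\cdot)-f_t(x_{t-1})$ are i.i.d., distributed as $f_1(\cdot)-f_1(0)$, and independent of $\mathcal G_0$. In particular, for any filter the noises $(\xi_t,\epsilon_t)$ are independent of $\mathcal E$.*

*Proof.* The map $f_t$ is independent of $\mathcal G_{t-1}$. By A0, the conditional law of the $t$th centered map given $\mathcal G_{t-1}$ is the stated one. The earlier centered maps are $\mathcal G_{t-1}$-measurable. ∎

The next lemma is an elementary form of the Riccati contraction [5].

**Lemma 9.** *On positive semidefinite matrices, $\Psi_J$ is monotone and $\kappa I\le\Psi_J\le I$. For any sequence $J_t$:*

*(a) Two solutions of $P_t=\Psi_{J_t}(P_{t-1})$ differ in norm by at most $\kappa^{-1}(1-\kappa)^N$ after $N\ge1$ steps.*

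*(b) If $M_0=P_0$ and $0\le M_t\le\Psi_{J_t}(M_{t-1})+\eta_tI$ with $\eta_t\ge0$, then $M_t\le P_t+\kappa^{-1}\sum_{s\le t}(1-\kappa)^{t-s}\eta_s\,I$.*

*Proof.* The map $\Phi$ is monotone, concave and 1-Lipschitz in operator norm, and $\Psi_J(0)=\kappa I$. Concavity gives, for $x\ge0$,

$$\Psi_J((1+x)P)\le(1+x)\Psi_J(P)-x\Psi_J(0)\le(1+(1-\kappa)x)\Psi_J(P).$$

After one step each solution is at most $\kappa^{-1}$ times the other. Iterating the display proves (a). For (b), induction gives $M_t\le(1+x_t)P_t$ with $x_0=0$ and $x_t=(1-\kappa)x_{t-1}+\eta_t/\kappa$. ∎

**Lemma 10.** *If the $f_t$ are $\Lambda$-Lipschitz, the standard Kalman filters satisfy (A3) with $\Gamma=\Gamma(p,\Lambda,q)$, and*

$$p^{-1}E\operatorname{tr}(I-K_t)^{-1}\le1+(3\Lambda/2+\sqrt q)^2 .$$

*Proof.* Let $s(\cdot)$ be the square root of the trace of the ensemble covariance. It is a seminorm, and $s^2$ is half the mean squared distance between two particles. So $s(x_f)\le\Lambda s(x_u)+\sigma\sqrt q\,s(\xi)$.

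In each window $(I-K)\hat\Sigma_f=\sigma^2K$, and so $(I-K)\hat\Sigma_f(I-K)\le\sigma^2I/4$. Thus $s(x_u)\le\sigma\sqrt p$ for the square-root update, and $s(x_u)\le\sigma\sqrt p/2+\sigma s(\epsilon)$ for the other. The second and fourth moments of $s(\xi)$ and $s(\epsilon)$ are at most those of $|\epsilon_1|$. Both claims now follow from $\operatorname{tr}(I-K)^{-1}=p+s(x_f)^2/\sigma^2$. For the EKF the forecast covariance is at most $(\Lambda^2+q)\sigma^2I$. ∎

### A.2 Proof of Theorem 1

Put $x=f_t(\hat\mu_{t-1})$. A forecast particle is $x+Z$, where $Z=F_t(r)+\sigma\sqrt q\,\xi$ and $r\sim\rho_{t-1}$. Conditional means and their convex combinations commute with translations. So $\hat m(y)=x+g_t(y-x)$, where $g_t$ depends only on the law of $Z$, and $\rho_t$ is the law of

$$Z-g_t(Z+\sigma\epsilon). \tag{7}$$

By induction, $g_t$ and $\rho_t$ are functions of $F_1,\dots,F_t$.

Let $e_t=X_t-\hat\mu_t$ and $Z_t=X_t-x$. Then

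$$Z_t=F_t(e_{t-1})+\sigma\sqrt q\,\xi_t,\qquad e_t=Z_t-g_t(Z_t+\sigma\epsilon_t).$$

This is the same recursion, and both start at zero. By Lemma 8 the true noises are still independent standard Gaussians given $\mathcal E$. Hence $e_t$ has conditional law $\rho_t$. The argument applies equally to the EnKF with simulated observations and $n=\infty$.

Write $Y=Z+\sigma\epsilon$. Coordinate $j$ of (7) is a convex combination, over $W\ni j$, of

$$Z(j)-E[Z(j)\mid Y(W)]=\sigma\big(E[\epsilon(j)\mid Y(W)]-\epsilon(j)\big). \tag{8}$$

Each has mean zero, $L^2$ norm at most $\sigma$, and $L^4$ norm at most $2\cdot3^{1/4}\sigma<3\sigma$. ∎

### A.3 Proof of Theorem 2

For positive semidefinite matrices, write $M\preceq_mM'$ if $M\le M'+D$ for some $D\ge0$ of rank at most $m$. The indices add when these relations are chained. We use three facts.

(R1) If $M$ and $M'$ agree after deleting $m$ rows and the corresponding columns, then $M\preceq_mM'$. Indeed, $M-M'$ has at most $m$ positive eigenvalues.

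(R2) The maps $M\mapsto JMJ^T+qI$ and $\Phi$ preserve $\preceq_m$. For $\Phi$, use monotonicity and $\Phi(S+D)-\Phi(S)=(I+S)^{-1}D(I+S+D)^{-1}$.

(R3) If $M\preceq_mM'$ and $M\le I$, then $\operatorname{tr}M\le\operatorname{tr}M'+m$.

Fix $t$ and put $s=\max(t-N,0)$. Let $M^W$ denote the $W\times W$ submatrix of $M$. Let $Q_W$ be the result of $t-s$ steps of (4) with the matrices $J_u^W$. The matrix $J_u$ differs from its block diagonal part only in the $\beta p$ boundary rows. So R1–R3, applied in both directions, give

$$\Big|p^{-1}\sum_WE\operatorname{tr}Q_W-\tau_{t-s}\Big|\le N\beta. \tag{9}$$

Also, by monotonicity and Lemma 9(a),

$$\tau_t-\kappa^{-1}(1-\kappa)^N\le\tau_{t-s}\le\tau_t. \tag{10}$$

*Upper bound.* Take $J_u=DF_u(0)$. By Lemma 8 these matrices have the joint law used in (4). Let $\sigma^2\Sigma_u$ be the covariance of $\rho_u$. By A1 and the $L^4$ bound of Theorem 1, each coordinate of $F_u(r)-J_ur$ has $L^2(\rho_{u-1})$ norm at most $C\sigma^2$. The residual of a conditional mean has smaller covariance than the residual of the linear regression. Therefore

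$$\Sigma_u^W\le\Phi\big((J_u\Sigma_{u-1}J_u^T)^W+(q+C\sigma)I\big). \tag{11}$$

By R1, $(J_u\Sigma_{u-1}J_u^T)^W\preceq_{|\partial W|}J_u^W\Sigma_{u-1}^W(J_u^W)^T$. Let $M_u$ solve (4) with the matrices $J_u^W$, with $q+C\sigma$ in place of $q$, and with $M_s=\Sigma_s^W$. Then R2 and R3 give $\operatorname{tr}\Sigma_t^W\le\operatorname{tr}M_t+N|\partial W|$. Both parts of Lemma 9 give

$$M_t\le Q_W+\big(\kappa^{-1}(1-\kappa)^N+C\sigma\big)I.$$

By Theorem 1, $\mathrm{MSE}_t(\hat\mu)=p^{-1}\sum_WE\operatorname{tr}\Sigma_t^W$. With (9) and (10), this proves the upper bound.

*Lower bound.* Fix $W$. The Bayes risk for $X_t(W)$ can only decrease if we also reveal $X_s$ and, for $s<u\le t$, the variables $\xi_u(W^c)$ and $X_u(\partial W)$. These determine $X_u(W^c)$ recursively. The observations outside $W$, and those up to time $s$, then carry no further information.

Let $\bar x_u$ be the noise-free orbit started from $X_s$. Now take $J_u=Df_u(\bar x_{u-1})$, which again have the law used in (4), by Lemma 8. Put $z_u=(X_u-\bar x_u)/\sigma$. By A1 its coordinates have fourth moments at most $C$, and

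$$z_u(W)=J_u^Wz_{u-1}(W)+v_u+\sqrt q\,\xi_u(W)+R_u,\qquad E|R_u|^2\le C\sigma^2 .$$

Here $v_u$ is linear in $z_{u-1}(W^c)$, so it is a function of what has already been revealed.

Compare this with the model in which $R_u$ is deleted and $v_u$ is the same function of the revealed variables. The Kullback–Leibler divergence from the true model is $\sum_uE|R_u|^2/2q\le C\sigma^2$. By Pinsker's inequality, the total variation distance is at most $C\sigma$.

The second model is linear with known inputs, so its posterior for $z_t(W)$ is Gaussian. Its covariance $\check Q$ is computed like $Q_W$, except that $|\partial W|$ coordinates are observed exactly at each step. Each such observation subtracts a matrix of rank at most $|\partial W|$. By R2 and R3, $\operatorname{tr}\check Q\ge\operatorname{tr}Q_W-N|\partial W|$.

Let $G\sim N(0,\check Q)$. Since $\check Q\le I$, we have $E|G|^4\le3w^2$. For any estimator $\hat z$ and any $H>0$, Anderson's inequality gives

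$$E|z_t(W)-\hat z|^2\ge E\min(|G|^2,H)-CH\sigma\ge E\operatorname{tr}\check Q-3w^2/H-CH\sigma .$$

Take $H=\sigma^{-1/2}$, sum over $W$, and use (9) and (10). ∎

### A.4 Proof of Theorem 3

Center as in A.2 and measure lengths in units of $\sigma$. The rescaled $F_t$ is still $L$-Lipschitz and vanishes at zero. The true error $e_t$ and the particle deviations $r_t^{(i)}$ all follow (7), with the same clipped function $\hat g_t$. Because of the clipping, each is at most $c$ plus the norm of its own observation noise.

Fix $c$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$ and $\sigma$. Let $\pi_t$ be the conditional law of $Z_t$ given $\mathcal E$, and put

$$\nu_t=\frac1n\sum_iN\big(F_t(r_{t-1}^{(i)}),qI\big).$$

Then $\pi_1=\nu_1$, and both laws have bounded expected fourth moments. Let $g_t$ be the clipped exact regression function for the prior $\nu_t$.

*Step 1: the regression.* Given the centered maps and the previous ensemble, the forecast particles $Z^{(i)}$ are independent, with average law $\nu_t$. Before clipping, $\hat g_t(y)-y$ is the ratio of the averages of

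$$(Z^{(i)}-y)e^{-|y-Z^{(i)}|^2/2}\qquad\text{and}\qquad e^{-|y-Z^{(i)}|^2/2}.$$

These terms are bounded, so each average is within $Cn^{-1/2}$ of its mean in $L^2$. When $y$ is the $i$th simulated observation, we condition on that particle, which changes the averages by $O(1/n)$.

The mean of the denominator is bounded below if $|y|\le H$ and $\nu_t\{|z|\le H\}\ge1/2$. The probability that this fails tends to zero as $H\to\infty$, uniformly in $n,t,\sigma$. Also $|\hat g_t-g_t|\le2c$. Hence

$$E|\hat g_t(y)-g_t(y)|^2=o(1) \tag{12}$$

when $y$ is the real observation or any simulated one.

*Step 2: approximate calibration.* Let $T_t$ be the Markov kernel

$$z\mapsto F_{t+1}\big(z-g_t(z+\epsilon)\big)+\sqrt q\,\xi .$$

When $|\epsilon|\le1$, the first term has norm at most $L(c+1)$. So all the laws $T_t(z,\cdot)$ share a component of mass $\gamma=\gamma(c,p,L,q)>0$, and $T_t$ contracts total variation by the factor $1-\gamma$.

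The total variation distance between two translates of $N(0,qI)$ is at most $C$ times the shift. So (12) gives $E\|\pi_{t+1}-\pi_tT_t\|_{TV}=o(1)$.

For the same reason we may replace $\hat g_t$ by $g_t$ in $\nu_{t+1}$, at a cost of $o(1)$. The result is an average of $n$ conditionally independent Gaussian densities, with mean $\nu_tT_t$. Their centers are bounded by $L(c+|\epsilon^{(i)}|)$. Integrating the pointwise standard deviation bounds the expected distance from the mean by $Cn^{-1/2}$. Altogether,

$$E\|\pi_{t+1}-\nu_{t+1}\|_{TV}\le(1-\gamma)E\|\pi_t-\nu_t\|_{TV}+o(1).$$

Thus $\sup_tE\|\pi_t-\nu_t\|_{TV}=o(1)$.

*Step 3: second moments.* Let $M_t=E(e_te_t^T\mid\mathcal E)$. By Steps 1 and 2 and the fourth moment bounds, $M_t$ is within $o(1)$ in $L^1$ of the second moment matrix of $Z-g_t(Z+\epsilon)$ with $Z\sim\nu_t$.

By (8), removing the clipping changes this residual by at most $|E(\epsilon\mid Y)|^2/c$, whose $L^2$ norm is at most $C_p/c$. Without clipping, its second moment matrix is at most $\Phi$ of that of $\nu_t$. The second moment matrix of $\nu_t$ is within $o(1)$ in $L^1$ of that of $\pi_t$. The latter is at most $J_tM_{t-1}J_t^T+(q+C_c\sigma)I$, where $J_t=DF_t(0)$. Hence

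$$M_t\le\Psi_{J_t}(M_{t-1})+\eta_tI,\qquad E\eta_t\le C_p/c+C_c\sigma+o(1).$$

Lemma 9(b) gives $\mathrm{MSE}_t(\hat\mu)\le\tau_t+\kappa^{-2}\sup_uE\eta_u$. Choose $c$ large, then $n_0$ large and $\sigma_0$ small, and use the lower bound of Theorem 2 with $\beta=0$. ∎

### A.5 Proof of Theorem 4

That a bounded correction cannot hold an unstable linear system against unbounded noise is a known principle in control; compare [15]. For an arbitrary sequence of gains we combine it with a selection of times in the manner of Pliss [17].

Let $z_t=X_t-\hat\mu_{f,t}$ and $e_t=X_t-\hat\mu_t$. By (3),

$$e_t=(I-K_t)z_t-\sigma K_t\epsilon_t,\qquad z_{t+1}=F_{t+1}(e_t)-b_{t+1}+\sigma\sqrt q\,\xi_{t+1}.$$

Since $\epsilon_t$ is independent of $(K_t,z_t)$,

$$E|e_t|^2\ge\sigma^2E\|K_t\|_F^2. \tag{13}$$

Run the recursion a second time in the same environment, with fresh noises $\xi',\epsilon'$. By Lemma 8 the two runs are i.i.d. given $\mathcal E$. By A2, their difference $d_t=z_t-z_t'$ satisfies

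$$d_{t+1}=G_td_t+v_{t+1},\qquad v_{t+1}=\omega_{t+1}+\sigma\sqrt q(\xi_{t+1}-\xi'_{t+1})-\sigma(A-G_t)(\epsilon_t-\epsilon_t'),$$

with $|\omega_{t+1}|\le2B$. For $T$ in the given sequence, the hypothesis and (13) yield

$$\sum_{t\le T+1}E|d_t|^2+\sum_{t\le T}E\|G_t\|^2\le CT. \tag{14}$$

Fix $\gamma>0$. We may work on the event that $G_T\cdots G_1\ne0$. Choose an $\mathcal E$-measurable unit row vector $\psi_{T+1}$ with $|\psi_{T+1}G_T\cdots G_1|=\|G_T\cdots G_1\|$, and put $\psi_t=\psi_{t+1}G_t$. Call $s\le T$ a *record* if

$$|\psi_u|\le e^{-\gamma(u-s)}|\psi_s|\qquad\text{for } s\le u\le T+1.$$

As $s$ decreases, $\max_{u\ge s}(\log|\psi_u|+\gamma u)$ increases only at records, and then by at most $\log^+\|G_s\|$. Therefore

$$\log^+\|G_T\cdots G_1\|\le\gamma T+\sum_{s\text{ record}}\log^+\|G_s\|. \tag{15}$$

We show that records are rare. Condition on $\mathcal E$. Let $s$ be a record with $s+N\le T+1$, and rescale so that $|\psi_s|=1$. Then

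$$\psi_{s+N}d_{s+N}=\psi_sd_s+\sum_{u=s}^{s+N-1}\psi_{u+1}v_{u+1}.$$

Using $\psi_{u+1}G_u=\psi_u$, we get $|\psi_{u+1}v_{u+1}|\le e^{-\gamma(u-s)}\zeta_u$, where

$$\zeta_u=2B+\sigma\sqrt q\,|\xi_{u+1}-\xi_{u+1}'|+\sigma(1+\|A\|)|\epsilon_u-\epsilon_u'|.$$

The variables $\zeta_u$, $u\ge s$, are i.i.d. and independent of $d_s$. Choose $H$ so that $\sum_{u\ge s}e^{-\gamma(u-s)}\zeta_u\le H$ with probability at least $1/2$.

The variable $\psi_sd_s$ has an independent $N(0,2q\sigma^2)$ summand. By Anderson's inequality, $|\psi_sd_s|\ge2H$ with probability at least $p_0=P(|N(0,2q\sigma^2)|\ge2H)>0$. On both events $|d_{s+N}|\ge He^{\gamma N}$. So

$$E(|d_{s+N}|^2\mid\mathcal E)\ge\tfrac12p_0H^2e^{2\gamma N},$$

where $p_0$ and $H$ do not depend on $N$.

By (14), the expected number of records is at most $N+C_\gamma e^{-2\gamma N}T$. Applying Cauchy–Schwarz in (15), and (14) again, gives

$$E\log^+\|G_T\cdots G_1\|\le\gamma T+\big(N+C_\gamma e^{-2\gamma N}T\big)^{1/2}(CT)^{1/2}.$$

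Divide by $T$, and let $T\to\infty$, $N\to\infty$ and $\gamma\to0$ in that order. Inequality (5) follows from $|\det M|\le\|M\|^p$. ∎

### A.6 Proofs of Corollaries 5 and 7

*Corollary 5.* Let $m_t$ be the estimate of the unlocalized NLEAF with $n=\infty$, run on the same data. Realize (4) with $J_t=Df_t(m_{t-1})$, and put

$$\tilde\mu_t=f_t(m_{t-1})+P_t\big(Y_t-f_t(m_{t-1})\big).$$

By (11) and Lemma 9(b), $\Sigma_{t-1}\le P_{t-1}+C\sigma I$. By Theorem 1, the second moment matrix of $(X_t-f_t(m_{t-1}))/\sigma$, given the environment of the NLEAF, is then at most $J_tP_{t-1}J_t^T+(q+C\sigma)I$. Hence $\mathrm{MSE}_t(\tilde\mu)\le\tau_t+C\sigma$. Theorem 2 now shows that $E|\tilde\mu_t-\mu_t^*|^2=o(\sigma^2)$, uniformly in $t$.

The noise $\epsilon_t$ enters $\hat\mu_t-\tilde\mu_t$ only through the term $\sigma(K_t-P_t)\epsilon_t$. Therefore

$$\big[\mathrm{MSE}_t(\hat\mu)-\mathrm{MSE}_t(\mu^*)\big]^{1/2}=\Big(\frac{E|\hat\mu_t-\mu_t^*|^2}{p\sigma^2}\Big)^{1/2}\ge\Big(\frac{E\|K_t-P_t\|_F^2}{p}\Big)^{1/2}-o(1). \tag{16}$$

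Since $\log|\det(I+M)|$ is at most the nuclear norm of $M$,

$$\log\frac{\det(I-P_t)}{|\det(I-K_t)|}=\log\big|\det\big(I+(I-K_t)^{-1}(K_t-P_t)\big)\big|\le\|(I-K_t)^{-1}\|_F\,\|K_t-P_t\|_F .$$

We may assume that the lower limit in the corollary is finite. Apply Theorem 4 along a sequence attaining it. Averaging the last display and using A3 gives

$$\log|\det A|-2h\le\Gamma\sqrt p\,\liminf\frac1T\sum_{t\le T}\big(E\|K_t-P_t\|_F^2\big)^{1/2}.$$

Combine this with (16) and Jensen's inequality. ∎

*Corollary 7.* The sequence $\tau_t$ is nondecreasing, and $\operatorname{tr}P\le-\log\det(I-P)$. So (6) gives $\tau_t\le2h/p\le3\lambda$. Choose $N,w,\sigma_0$ in Theorem 2 so that $\delta\le\lambda$. The first claim follows from $\lambda\le\sqrt{1-\alpha^2}$.

The gain of a standard Kalman filter is symmetric, with eigenvalues in $[0,1)$. Let $k$ be a uniformly chosen eigenvalue of $K_t$, with $t$ uniform on $\{1,\dots,T\}$, and put $\ell=-\log(1-k)$. By (13), the average MSE is at least $Ek^2$. Along any sequence on which that average is bounded, (5) gives $E\ell\ge\log2-o(1)$.

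Now $\ell\le k(1+\ell)$, and $\log^2$ is concave on $[e,\infty)$. Thus

$$E\ell\le(Ek^2)^{1/2}\big(1+\log E(1-k)^{-1}\big).$$

Lemma 10, with $\Lambda=2/(1-\alpha)$ and $q\le3\log2$, gives $E(1-k)^{-1}\le22(1-\alpha)^{-2}$. Since $1+\log22<5$, the second claim follows. ∎

### A.7 Proof of Theorem 6

The negative part is Corollary 5. Assume $\log A<2h$, and realize (4) with $J_t=F_t'(0)$. By A.2, the true error has the same law given $\mathcal E$ as the particle deviation

$$r_t=(1-K_t)\big(F_t(r_{t-1})-b_t+\sigma\sqrt q\,\xi_t\big)-\sigma K_t\epsilon_t .$$

Given $\mathcal E$, this variable has mean zero and variance $\sigma^2K_t$. Also $b_t=E(F_t(r_{t-1})\mid\mathcal E)$ satisfies $|b_t|\le L\sigma^2/2$. By Theorem 2 it suffices to prove $EK_t\le EP_t+o(1)$. All estimates below are uniform in $t$.

*Step 1: the gain is large enough.* Fix $N$ and $H$, and put $s=\max(t-N,0)$. Given $\mathcal E$, we have $|r_s|\le H\sigma$ with probability at least $1-H^{-2}$. Condition on such an $r_s$. Then $r_t/\sigma$ is within $C_{N,H}\sigma$ in $L^2$ of the solution of the linearized recursion. The variance of that solution obeys

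$$v_u=(1-K_u)^2(J_u^2v_{u-1}+q)+K_u^2\ge\Psi_{J_u}(v_{u-1}).$$

Using Lemma 9(a) and taking $N,H$ large, we get $K_t\ge P_t-o(1)$ in every environment. Since $1-P_t\ge(1+L^2+q)^{-1}$, for each $\eta>0$ and all small $\sigma$,

$$1-K_t\le e^\eta(1-P_t). \tag{17}$$

*Step 2: two contractions.* By (4), $(1-P_u)^2J_u^2P_{u-1}\le(1-\kappa)P_u$. For small $\eta$, (17) therefore gives a constant $\theta<1$ with

$$(1-K_u)(J_u+\eta)\sqrt{P_{u-1}}\le\theta\sqrt{P_u}. \tag{18}$$

Next, cut time into blocks of length $m$, and restart (4) from zero in each block. This can only decrease $P_u$. For the restarted sequence, the block sums of $\log[Ae^\eta(1-P_u)]$ are bounded and i.i.d. Because $\log A<2h$, their mean is negative when $m$ is large and $\eta$ is small. So for some $\gamma\in(0,1)$ and $c_1>0$,

$$E\prod_{u=s+1}^t\big[A(1-K_u)\big]^\gamma\le Ce^{-c_1(t-s)}\qquad\text{for all } s<t. \tag{19}$$

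*Step 3: a particle stays near its linearization.* Let $\bar r_t$ solve the recursion for $r_t$ with $F_t(r)-b_t$ replaced by $J_tr$, using the same gains and noises. By (18), it is conditionally a centered Gaussian with variance at most $C\sigma^2$. The difference $d_t=r_t-\bar r_t$ satisfies

$$|d_t|\le(1-K_t)S_t|d_{t-1}|+L(\bar r_{t-1}^2+\sigma^2), \tag{20}$$

where $S_t\ge0$ is the slope of $F_t$ between $r_{t-1}$ and $\bar r_{t-1}$.

By A0 the function $x\mapsto EF_t(x)$ is additive, and by A2 it equals $Ax$. So $S_t$ has conditional mean $A$ given the past, and $E\prod_u(S_u/A)=1$. With $\gamma'=\gamma/(1+\gamma)$, Hölder's inequality and (19) give

$$E\prod_{u=s+1}^t\big[(1-K_u)S_u\big]^{\gamma'}\le Ce^{-c_2(t-s)}. \tag{21}$$

Iterating (20) and using Cauchy–Schwarz, we also get $E|d_t|^{\gamma'/2}\le C$.

Put $\ell=\lceil\log^2\sigma\rceil$. Outside an event whose probability is smaller than any power of $\sigma$, we have $|\bar r_u|\le\sigma^{0.9}$ for $\max(t-\ell,0)\le u\le t$. The last term of (20) is then at most $2L\sigma^{1.8}$. There are two cases.

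- Suppose $|d_u|\le\sigma^{1.5}\sqrt{P_u}$ at some time in this range, which always happens if $t\le\ell$. For small $\sigma$ we then have $S_{u+1}\le J_{u+1}+\eta$. By (18) and (20), the same bound holds at time $u+1$, and hence at time $t$.
- Otherwise $|d_u|>\sigma^{1.5}\sqrt\kappa$ throughout the range. The last term of (20) is then at most a fraction $C\sigma^{0.3}$ of the left side. So $\sigma^{1.5}\sqrt\kappa\le2|d_{t-\ell}|\prod_{u=t-\ell+1}^t(1-K_u)S_u$. By (21), Cauchy–Schwarz and Markov's inequality, this has probability at most $C\sigma^{-1}e^{-c_2\ell/2}$.

Thus $P(|d_t|>\sigma^{1.5})$ is smaller than any power of $\sigma$.

*Step 4: distant particles carry negligible variance.* Let $\|\cdot\|_k$ denote the $L^k$ norm given $\mathcal E$. By A2, $\|r_t\|_4\le A(1-K_t)\|r_{t-1}\|_4+C$. By (19), $E\|r_t\|_4^\gamma\le C$, so $\|d_t\|_4$ is bounded in probability. Step 3 now gives

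$$\|d_t\|_2^2\le\sigma^3+\|d_t\|_4^2\,P(|d_t|>\sigma^{1.5}\mid\mathcal E)^{1/2}=o_P(\sigma^2).$$

It follows that

$$\|F_{t+1}(r_t)-J_{t+1}r_t\|_2\le2L\|d_t\|_2+C\sigma^2=o_P(\sigma).$$

Hence $K_{t+1}-\Psi_{J_{t+1}}(K_t)\to0$ in probability. This difference is bounded, so it also tends to zero in $L^1$. Lemma 9(b) gives $EK_t\le EP_t+o(1)$. ∎
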